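# Multivariable approximation by multiphoton absorption: the critical smoothness for a single quantum neuron

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We extend the 2-input multiphoton absorption neuron of Ezhov, Khromov and Berman to $d\ge3$ inputs and find the price of the extension. Absorption is non-resonant and treated in lowest order, each modulator cell is driven by one input, and the pulse energy and bandwidth are fixed. The $d$-photon neuron is proved to be universal. It approximates every strictly positive function of Hölder smoothness $s>s_d=((d-1)^2+1)/2$ with an absorption yield independent of the accuracy $\varepsilon$. For $s<s_d$ the best worst-case yield is $\varepsilon^{2(s_d-s)/s}$, up to logarithms. Neither more cells nor any other fixed photon number improves this exponent. A random mixture of such neurons needs only $s>d/2$. Hence, for three or more inputs, a single neuron of this type cannot replace a network without an unbounded loss of signal.

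## I. Introduction

The output of a quantum neuron is a probability, and it has to be estimated by counting events. Suppose that this probability is proportional to $\eta f(\mathbf x)$, where $f$ is the desired function. Then about $1/(\eta\varepsilon^2)$ trials are needed to read $f$ with accuracy $\varepsilon$. A universality theorem is therefore of limited use until the factor $\eta$, which we call the *yield*, is known.

Ezhov, Khromov and Berman [1] proved that a quantum neuron is universal when its interfering alternatives have independent parameters, and suggested that one such neuron can do the work of a network. They realized the 2-input case by two-photon absorption of a shaped laser pulse, following Meshulach and Silberberg [2]. The extension of this scheme to $d>2$ inputs was left open. The difficulty is that with three or more photons every modulator cell takes part in many alternatives, whose parameters are no longer independent.

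Nonlinear processes driven by shaped pulses have since been used for learning, in experiments [3] and in simulations [4]. The closest theory known to us is that of Rahman, Shen and Ozcan [5], who give error bounds and photon budgets for diffractive processors. There every pixel is driven by a linear form in *all* the inputs, so the above difficulty does not arise. The bounds for multi-photon quantum neural networks in [6] also concern a different model. For sums of independent exponentials the relevant quantity is the $\ell^1$ norm of the Fourier coefficients, as in the work of Bernstein [7] and Barron [8]. It is finite for smoothness $s>d/2$.

Here we show that the absorption neuron is governed by the larger exponent

$$s_d=\frac{(d-1)^2+1}{2},\qquad s_3=\frac52,\quad s_4=5,\quad s_5=\frac{17}2 .$$

For $d\ge3$, in the model of Section II, we prove three results.

1. The $d$-photon neuron is *universal*. For strictly positive targets of smoothness $s$, an explicit pulse attains constant yield if $s>s_d$, and yield of order $\varepsilon^{2(s_d-s)/s}$ if $s<s_d$.
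2. In the worst case, both this yield and the number of cells used are *optimal* up to logarithms, for every fixed photon number.
3. A *network* of neurons, one of which is selected at random for each pulse, has constant yield on strictly positive targets as soon as $s>d/2$.

The construction uses the chirp identity behind Bluestein's transform [9] and the time lens [10]. The converse is an entropy comparison in the manner of [11]. Its main step combines Maurey's sampling method [12] with the two-point sampling of Chor and Goldreich [13]. This gives an estimate independent of the number of cells and of the pulse duration.

## II. Multiphoton absorption model with many inputs

Rescale the spectrum of the pulse to $[0,1]$. A *neuron of order* $p\ge2$ consists of a transition frequency $\omega_0\in[0,p]$ and three measurable functions on $[0,1]$:

- a complex spectral amplitude $a(\omega)$ with $\int|a|^2\le1$;
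- a real weight $w(\omega)$, of any size;
- a label $J(\omega)\in\{1,\dots,d\}$, naming the input that drives the frequency $\omega$.

For an input $\mathbf x\in[0,1]^d$ the shaped field is $v_{\mathbf x}(\omega)=a(\omega)\exp(iw(\omega)x_{J(\omega)})$, extended by zero outside $[0,1]$. In lowest order of perturbation theory [2], the probability of non-resonant $p$-photon absorption is proportional to

$$P(\mathbf x)=|A(\mathbf x)|^2,\qquad A(\mathbf x)=(\underbrace{v_{\mathbf x}*\dots*v_{\mathbf x}}_{p})(\omega_0).\tag{1}$$

By Young's inequality, $|A|\le1$. For $d=p=2$ and $\omega_0=1$, with one input on each half of the spectrum, this is formula (14) of [1].

The neuron is *passive* if $|a|\le1$. It has *$N$ cells* if $a,w,J$ take constant values $a_k,w_k,J_k$ on each interval $[k/N,(k+1)/N)$. In that case

$$A(\mathbf x)=N^{1-p}\sum_{k_1,\dots,k_p}B_p\Big(N\omega_0-\sum_r k_r\Big)\prod_{r=1}^p a_{k_r}\exp(iw_{k_r}x_{J_{k_r}}).\tag{2}$$

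Here $B_p$ is the $p$-fold convolution of the indicator of $[0,1]$. It is positive on $(0,p)$, zero elsewhere, and polynomial between consecutive integers.

We say that the neuron *computes $f$ with accuracy $\varepsilon$ and yield $\eta>0$* if

$$|\eta^{-1}P(\mathbf x)-f(\mathbf x)|\le\varepsilon\quad\text{for all }\mathbf x\in[0,1]^d .$$

The yield can always be lowered by attenuating the pulse.

Write $s=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. We denote by $C^s$ the Banach space of real functions on $[0,1]^d$ with $\alpha$-Hölder derivatives of order $k$, and by $C^s_+$ its open subset of strictly positive functions. Throughout, $d\ge3$. The positive constants $c,C$ may depend on $d,p,s$, and we do not optimize them. The sign $\mathbb E$ denotes an average. The degree of a trigonometric polynomial is its largest degree in a single variable.

We use Jackson's theorem [14] in the following form. For $g\in C^s$ there are real trigonometric polynomials $g_m$ of degree at most $2^m$ such that

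$$g=\sum_{m\ge0}g_m\ \text{ on }[0,1]^d,\qquad \sup_{\mathbf R^d}|g_m|\le C\|g\|_{C^s}2^{-ms}.\tag{3}$$

They are the successive differences of the Jackson approximants to a $2\pi$-periodic extension of $g$.

## III. Chirped pulse model

It is convenient to design the pulse on a cyclic group first. A *mask system* on $\mathbf Z_L$ consists of $d$ functions

$$u_j(k,y)=\sum_{l=1}^{m_j}b_{jl}(k)\,e^{iw_{jl}(k)y},\qquad\sum_l|b_{jl}(k)|\le1\quad(k\in\mathbf Z_L),$$

with real $w_{jl}(k)$. Its *response* is

$$\Lambda(\mathbf x)=\mathbb E_{k_1+\dots+k_d=0}\prod_{j=1}^du_j(k_j,x_j).$$

Fix distinct primes $q_1,\dots,q_{2d}$ larger than $d$. We identify a product of cyclic groups of coprime orders with a cyclic group.

***Lemma 1***: Let $L$ be coprime to $q_{d+1},\dots,q_{2d}$. For every mask system on $\mathbf Z_L$ there is a passive neuron of order $d$, with $\omega_0=d/2$ and at most $CLm_1\cdots m_d$ cells, whose amplitude is $c_0\Lambda$. The constant $c_0>0$ depends only on $d$.

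***Proof***: First we reduce to one exponential per group element. Let $h_j$ be the least power of $q_{d+j}$ with $h_j\ge2m_j$, and put $L'=Lh_1\cdots h_d$. Write the elements of $\mathbf Z_{L'}$ as $(k,z_1,\dots,z_d)$ with $z_j\in\mathbf Z_{h_j}$.

For given $j$ and $k$, reserve $n_l=\lceil h_j|b_{jl}(k)|/2\rceil$ values of $z_j$ for the $l$-th term. These sets can be taken disjoint, because $\sum_l n_l\le h_j/2+m_j\le h_j$. On the $l$-th set put

$$u_j'=\frac{h_jb_{jl}(k)}{2n_l}\,e^{iw_{jl}(k)y},$$

and put $u'_j=0$ elsewhere. Then $|u_j'|\le1$, and the average of $u_j'$ over $z_j$ is $u_j/2$. In a random zero-sum $d$-tuple, the components in different factor groups are independent, and the $z_j$-coordinate of the $j$-th element is uniform. Hence the new response is $2^{-d}\Lambda$.

Now we place the masks in the spectrum. Put

$$\Delta_j=d(d+1)^j-\sum_{r=1}^d(d+1)^r.$$

By uniqueness of expansions in base $d+1$, a sum of $d$ of these numbers vanishes exactly when each is used once. Take $H=d^2L'(1+\max|\Delta_j|)$ and $N=2dH+1$. For $|\ell|\le H$ call the cell number $d(\ell+H)$ *slot* $\ell$, and close all other cells. The argument of $B_d$ in (2) becomes $d/2-d\sum_r\ell_r$. So only tuples of slots with $\sum_r\ell_r=0$ contribute.

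Band $j$ consists of the slots $d^2L'\Delta_j+k$, where $0\le k<L'$ for $j<d$, and $-dL'<k\le0$ for $j=d$. The bands are disjoint. Give such a slot the field $u'_j(k\bmod L',x_j)$, and close the remaining slots.

Any $d$ offsets $k$ have a sum smaller than $d^2L'$ in modulus. A contributing tuple therefore has one slot in each band, and its offsets sum to zero. Every choice of the first $d-1$ offsets determines one admissible last offset. Thus

$$A=d!\,B_d(d/2)\,(L'/N)^{d-1}\,2^{-d}\Lambda .$$

The coefficient is bounded below by some $c_0(d)>0$, and attenuation makes it equal to $c_0$. ■

In the next lemma the first $d-1$ photons carry chirps, which convert their inputs into an address in the spectrum. The last photon reads a table of the target at that address.

***Lemma 2***: Let $D\ge1$ be an integer. For $r<d$ let $n_r$ be the least power of $q_r$ exceeding $2D$, and put $L_D=n_1\cdots n_{d-1}$. Let $g$ be a trigonometric polynomial of degree at most $D$ with $|g|\le1$ on $\mathbf R^d$. Then some mask system on $\mathbf Z_{L_D}$ has response $c_1D^{-s_d}g$, where $c_1=c_1(d)>0$. In this system $m_1=\dots=m_{d-1}=1$, and each $u_d(k,\cdot)$ is a trigonometric polynomial of degree at most $D$.

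***Proof***: Let $n$ be one of the $n_r$. Put $e_n(t)=e^{2\pi it/n}$, and let $\mu$ be the inverse of $d-2$ modulo $n$. For $z\in\mathbf Z_n^{d-2}$ and $\kappa\in\mathbf Z_n$ we have the Gauss identity

$$\mathbb E_{z_1+\dots+z_{d-2}=\kappa}\;e_n(z\cdot z)=\gamma_n\,e_n(\mu\kappa^2),\qquad|\gamma_n|=n^{-(d-3)/2}.\tag{4}$$

Indeed, shifting every coordinate by $\mu\kappa$ reduces it to $\kappa=0$. Averaging over zero-sum vectors $z$ and $h$ then gives $|\gamma_n|^2=\mathbb E_h\,e_n(h\cdot h)\,\mathbb E_z\,e_n(2z\cdot h)$. The inner average vanishes unless all coordinates of $h$ are equal, which forces $h=0$. This proves (4).

Let $[k]$ be the representative of $k$ in $(-n/2,n/2)$, and put $\xi(k)=-4\pi\mu k/n\pmod{2\pi}$. Average over $k,k',z$ with $k+k'+z_1+\dots+z_{d-2}=0$. For an integer $\nu$ with $|\nu|\le D$, identity (4) gives

$$\begin{aligned}&\mathbb E\;\big(e_n(-\mu k^2)e^{i[k]y}\big)\;e_n(z\cdot z)\;\big(e_n(-\mu k'^2)e^{i\nu\xi(k')}\big)\\&\qquad=\gamma_n\,\mathbb E_{k,k'}\,e^{i[k]y}e_n\big(2\mu k'(k-\nu)\big)=\frac{\gamma_n}{n}\,e^{i\nu y}.\end{aligned}\tag{5}$$

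Write an element of $\mathbf Z_{L_D}$ as $\mathbf k=(\kappa_1,\dots,\kappa_{d-1})$, and let $\mu_r,\xi_r$ correspond to $n_r$. Define

$$u_j(\mathbf k,y)=e_{n_j}(-\mu_j\kappa_j^2)\,e^{i[\kappa_j]y}\prod_{r\ne j}e_{n_r}(\kappa_r^2)\qquad(j<d),$$

$$u_d(\mathbf k,y)=\frac{g\big(\xi_1(\kappa_1),\dots,\xi_{d-1}(\kappa_{d-1}),y\big)}{\sqrt{2D+1}}\prod_re_{n_r}(-\mu_r\kappa_r^2).$$

By Parseval's identity and the Cauchy–Schwarz inequality, the coefficients of $u_d(\mathbf k,\cdot)$ have $\ell^1$ norm at most 1.

Expand $g$ in exponentials. For each of them the response factorizes over the groups $\mathbf Z_{n_r}$. The $r$-th factor is (5): mask $r$ supplies $k$, mask $d$ supplies $k'$, and the other $d-2$ masks supply $z$. Therefore $\Lambda=\gamma g$, where $\gamma$ is a constant with

$$|\gamma|=L_D^{-(d-1)/2}(2D+1)^{-1/2}\ge c_1D^{-s_d}.$$

It remains to multiply $u_d$ by $c_1D^{-s_d}/\gamma$. ■

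***Theorem 1***: Let $d\ge3$ and $0<\varepsilon<1/2$. Every continuous $f\ge0$ on $[0,1]^d$ is computed with accuracy $\varepsilon$ by a passive neuron of order $d$ with finitely many cells. If $\sqrt f\in C^s$, in particular if $f\in C^s_+$, this can be done with

$$N\le C\varepsilon^{-d/s}\log^d(1/\varepsilon),\qquad \eta\ge\begin{cases}c,&s>s_d,\\ c\log^{-2d}(1/\varepsilon),&s=s_d,\\ c\,\varepsilon^{2(s_d-s)/s},&s<s_d.\end{cases}$$

The constants depend only on $d$, $s$ and an upper bound for $\|\sqrt f\|_{C^s}$.

***Proof***: For the first statement, approximate $\sqrt f$ uniformly by a trigonometric polynomial, normalize it, and apply Lemmas 2 and 1.

For the second, expand $\sqrt f=\sum g_m$ as in (3). Choose $M\ge1$ with $2^M\le C\varepsilon^{-1/s}$ such that $G=\sum_{m\le M}g_m$ satisfies $|G^2-f|\le\varepsilon$. Lemma 2 with $D=2^m$ gives mask systems $u^{(m)}$ with responses $g_m/K_m$, where $K_m=C2^{m(s_d-s)}$. Since $L_{2^m}$ divides $L_{2^M}$, we can regard all of them as systems on $\mathbf Z_{L_{2^M}}$. Their responses do not change.

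Let $h$ be the least power of $q_d$ exceeding $M$, and put $Z=\sum_{m\le M}K_m^{1/d}$. On $\mathbf Z_{L_{2^M}}\times\mathbf Z_h$ define

$$u_j\big((k,\tau),y\big)=\sum_{m=0}^M\frac{K_m^{1/d}}{Z}\,e^{2\pi im\tau/h}\,u_j^{(m)}(k,y).\tag{6}$$

This is a mask system. The average over $\tau_1+\dots+\tau_d=0$ removes every product in which the $d$ indexes $m$ are not all equal. So the response is $Z^{-d}G$, and Lemma 1 gives the yield $c_0^2Z^{-2d}$. In the three cases of the theorem, $Z^d$ is at most $C$, $CM^d$ and $C2^{M(s_d-s)}$, respectively.

Finally, the group has order at most $CM2^{M(d-1)}$. In (6) we can take $m_j=M+1$ for $j<d$ and $m_d=2^{M+1}+1$. Hence $N\le CM^d2^{Md}$. ■

Note that amplitude tuning can be avoided at the cost of more cells. Subdivide the cells into $N'$ equal subcells in total, keeping $w$ and $J$. Replace $a$ on the subcells by independent random numbers of modulus 1 with mean $a$. The sum (2) has $O(N'^{d-1})$ non-zero terms, of which $O(N'^{d-2})$ contain a repeated index and $O(N'^{d-2})$ contain any given index. So the coefficient of each of the finitely many exponentials in $A$ has bias and variance $O(1/N')$. The phase-only modulation of [2] therefore attains the same yield with accuracy $2\varepsilon$.

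## IV. Limit on the yield

We now show that no pulse does substantially better. A count of the parameters of the neuron is not enough, because their number is unlimited. We have to prove that all but about $n^d$ of them are invisible on a grid of step $1/n$, at amplitude resolution about $n^{-s_d}$.

Let $X=\{0,1/n,\dots,(n-1)/n\}$. For functions on $X$ or $X^d$, let $\|\cdot\|$ be the root mean square norm. A *product* is a function $\bigotimes_j\alpha_j=\prod_j\alpha_j(x_j)$, and its norm is $\prod_j\|\alpha_j\|$. The nuclear norm $\|T\|_*$ is the infimum of $\sum\|T_i\|$ over all representations of $T$ as a sum of products $T_i$.

***Lemma 3***: Fix $d\ge3$ and $p\ge2$. For all large $n$ there is a set of at most $\exp(Cn^d/\log n)$ functions on $X^d$ such that the amplitude of every neuron of order $p$ lies within $Cn^{-s_d}\log^dn$ of one of them, in the norm $\|\cdot\|$.

***Proof***: Write $v_{\mathbf x}(\omega)=\sum_jv_j(\omega,x_j)$, where $v_j$ is supported on $\{J=j\}$. Then $A$ is a fixed linear combination of a bounded number of terms

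$$A'=(v_1^{*p_1}*\dots*v_d^{*p_d})(\omega_0),\qquad p_1+\dots+p_d=p,$$

and $|A'|\le1$. It is enough to prove the statement for each term. If some $p_j=0$, the term is determined by $n^{d-1}$ values. Rounding them to precision $n^{-s_d}$ leaves $\exp(Cn^{d-1}\log n)$ possibilities. So assume that all $p_j\ge1$.

*Step 1. Passing to the time domain.* Put $\Pi=p+1$. For integer $t$ let

$$E_j(t,y)=\int v_j(\omega,y)e^{-2\pi it\omega/\Pi}d\omega .$$

Then $|E_j|\le1$, and $\sum_t|E_j(t,y)|^2\le\Pi$ by Parseval's identity. The convolution is continuous and supported in $[0,p]$. Its Fourier series of period $\Pi$ converges absolutely, so

$$\Pi A'=\sum_te^{2\pi it\omega_0/\Pi}\prod_jE_j(t,x_j)^{p_j}.$$

List the integers $t$ with $\sum_j\|E_j(t,\cdot)\|^2>0$ as $t_1,t_2,\dots$, in non-increasing order of this sum. If the list is finite, continue it with other integers. Put $\alpha_{jr}=E_j(t_r,\cdot)^{p_j}$. On $X^d$ we obtain

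$$\Pi A'=\sum_{r\ge1}\zeta_r\bigotimes_j\alpha_{jr},\qquad|\zeta_r|=1,\quad|\alpha_{jr}|\le1,\quad\|\alpha_{jr}\|\le Cr^{-1/2}.\tag{7}$$

*Step 2. Sampling the spectrum along a progression.* Put

$$Q=\lfloor n^d/\log^2n\rfloor,\qquad R=\lfloor n^{d-1}/\log^2n\rfloor .$$

Choose $\theta_j,\theta_j'$ $(j=1,\dots,d)$ independently and uniformly in $[0,\Pi)$. Put $\omega_{jl}=\theta_j+l\theta'_j\bmod\Pi$ for $l=1,\dots,Q$. For fixed $j$ these points are uniform and pairwise independent. Hence

$$F_{jr}(y)=\frac\Pi Q\sum_{l=1}^Qv_j(\omega_{jl},y)\,e^{-2\pi it_r\omega_{jl}/\Pi}$$

has mean $E_j(t_r,y)$ and variance at most $\Pi/Q$. Project $F_{jr}(y)$ onto the closed unit disc, raise the result to the power $p_j$, and call it $\beta_{jr}(y)$. This operation is $p_j$-Lipschitz, so

$$\mathbb E\|\beta_{jr}-\alpha_{jr}\|\le CQ^{-1/2}.\tag{8}$$

The advantage of a progression is that for $y\in X$ we can write

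$$F_{jr}(y)=\frac\Pi Q\sum_{l=1}^Qb_{jl}\exp i\big(\chi_{jl}\,ny-\varphi_{jr}-l\psi_{jr}\big).\tag{9}$$

Here $b_{jl}=v_j(\omega_{jl},0)$, $\chi_{jl}=w(\omega_{jl})/n$, $\varphi_{jr}=2\pi t_r\theta_j/\Pi$ and $\psi_{jr}=2\pi t_r\theta_j'/\Pi$, with $w=0$ outside $[0,1]$. Since $ny$ and $l$ are integers, the last three quantities matter only modulo $2\pi$. Thus all the $F_{jr}$ with $r\le Q$ are described by $O(Q)$ numbers, however large the weights and the times $t_r$ may be.

Define $T$ by

$$\Pi A'=\sum_{r\le R}\zeta_r\bigotimes_j\alpha_{jr}+\sum_{R<r\le Q}\zeta_r\bigotimes_j\beta_{jr}+T.\tag{10}$$

Expand $\bigotimes_j\beta_{jr}$ in the errors $\beta_{jr}-\alpha_{jr}$, which are independent for different $j$. For $r\le Q$, (7) and (8) give

$$\mathbb E\Big\|\bigotimes_j\beta_{jr}-\bigotimes_j\alpha_{jr}\Big\|_*\le C\sum_{m=1}^dQ^{-m/2}r^{-(d-m)/2}\le CQ^{-1/2}r^{-(d-1)/2}.$$

Since $d\ge3$, it follows that

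$$\mathbb E\|T\|_*\le CQ^{-1/2}\sum_{R<r\le Q}r^{-(d-1)/2}+C\sum_{r>Q}r^{-d/2}\le CQ^{-1/2}R^{(3-d)/2}\log n=:\delta .$$

Also $\mathbb E|b_{jl}|^2\le1$, so the probability that some $|b_{jl}|$ exceeds $Q$ is at most $d/Q$. We can therefore fix an outcome with $\|T\|_*\le2\delta$ and all $|b_{jl}|\le Q$.

*Step 3. Sampling the remainder.* Write $T$ as a sum of products whose norms add up to at most $3\delta$. Select one of them with probability proportional to its norm, and divide it by that probability. This gives a random product with mean $T$ and norm at most $3\delta$. The average of $R$ independent copies has mean square distance at most $9\delta^2/R$ from $T$. Hence $T$ can be replaced by a sum of $R$ products, each of norm at most 1 for large $n$, with error at most

$$3\delta R^{-1/2}\le CQ^{-1/2}R^{-(d-2)/2}\log n\le Cn^{-s_d}\log^dn .$$

Here we used $d+(d-1)(d-2)=2s_d$.

*Step 4. Counting.* We have approximated $\Pi A'$ by $2R$ products together with the middle sum of (10). The factors of these products can be taken of norm at most 1, so their values are at most $\sqrt n$ in modulus. The middle sum is determined by the $\zeta_r$ and the parameters of (9).

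In total there are $O(Rn+Q)=O(n^d/\log^2n)$ real parameters, each bounded by $n^C$. On this range the approximant is $n^C$-Lipschitz in the parameters. Rounding them to multiples of a sufficiently large fixed power of $1/n$ adds an error of at most $n^{-s_d}$. It leaves at most $\exp(Cn^d/\log n)$ functions. ■

***Theorem 2***: Fix $d\ge3$, $p\ge2$, $s>0$ and a non-empty open set $\mathcal U\subset C^s_+$. For all sufficiently small $\varepsilon$ the following hold, with constants that may also depend on $\mathcal U$.

(i) There is $f\in\mathcal U$ such that every neuron of order $p$ computing $f$ with accuracy $\varepsilon$ has yield

$$\eta\le C\varepsilon^{2(s_d-s)/s}\log^{2d}(1/\varepsilon).$$

(ii) There is $f\in\mathcal U$ such that every $N$-cell neuron of order $p$ computing $f$ with accuracy $\varepsilon$, at any yield, has

$$N\ge c\,\varepsilon^{-d/s}/\log(1/\varepsilon).$$

***Proof***: Fix $f_0\in\mathcal U$ and a smooth function $\phi$ supported in $(-1/2,1/2)^d$ with $\phi(0)=1$. For signs $\sigma\in\{\pm1\}^{X^d}$ put

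$$f_\sigma(\mathbf x)=f_0(\mathbf x)+2\varepsilon\sum_{\mathbf y\in X^d}\sigma_{\mathbf y}\,\phi\big(n(\mathbf x-\mathbf y)\big).$$

Then $\|f_\sigma-f_0\|_{C^s}\le C\varepsilon n^s$. So all $f_\sigma$ lie in $\mathcal U$ if $n=\lfloor c\varepsilon^{-1/s}\rfloor$ with $c$ small. A neuron computing $f_\sigma$ with accuracy $\varepsilon$ and yield $\eta$ satisfies

$$\sigma_{\mathbf y}\big(|A(\mathbf y)|^2-\eta f_0(\mathbf y)\big)\ge\eta\varepsilon\qquad(\mathbf y\in X^d).\tag{11}$$

(i) Suppose that every $f_\sigma$ can be computed with yield at least $\eta$. After attenuation the yields equal $\eta$. Denote the amplitudes by $A_\sigma$. If $\sigma_{\mathbf y}\ne\sigma'_{\mathbf y}$, then (11) gives

$$|A_\sigma(\mathbf y)-A_{\sigma'}(\mathbf y)|\ge\sqrt\eta\Big(\sqrt{f_0(\mathbf y)+\varepsilon}-\sqrt{f_0(\mathbf y)-\varepsilon}\Big)\ge c\varepsilon\sqrt\eta .$$

By Hoeffding's inequality, a Hamming ball of radius $n^d/4$ contains at most a fraction $e^{-n^d/8}$ of all sign patterns. A greedy choice thus gives at least $e^{n^d/8}$ patterns, any two of which differ on at least a quarter of the grid. For large $n$, two of their amplitudes are close to the same function of Lemma 3. Therefore

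$$c\varepsilon\sqrt\eta/2\le2Cn^{-s_d}\log^dn .$$

For any larger $\eta$, some $f_\sigma$ cannot be computed with yield $\eta$ or more. Substituting the value of $n$ proves (i).

(ii) Warren's theorem [15] states that $m$ real polynomials of degree at most $D$ in $k\le m$ variables take at most $(4eDm/k)^k$ patterns of strict signs. Suppose that every $f_\sigma$ is computed with at most $N$ cells. We may assume $4N+2\le n^d$, since otherwise the required bound on $N$ already holds.

Fix the number $N'\le N$ of cells, their labels, and $\lfloor N'\omega_0\rfloor$. There are at most $e^{CN}$ choices. By (2), the bracket in (11) is then a polynomial of degree at most $Cn$ in $4N'+2$ real variables. These are $\eta$, $\omega_0$, and the real and imaginary parts of $a_k$ and $e^{iw_k/n}$. All sign patterns occur, so $2^{n^d}\le\exp(CN\log n)$. ■

*Corollary*: Let $s<s_d$. On any ball of $C^s$ whose members are uniformly bounded below by a positive constant, the best worst-case yield of order $d$ is $\varepsilon^{2(s_d-s)/s}$, up to a factor $C\log^{2d}(1/\varepsilon)$. Moreover, for all $f\in C^s_+$ outside a set of first Baire category, the best yield tends to zero with $\varepsilon$ for every fixed order $p$.

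***Proof***: The first statement combines Theorems 1 and 2. For the second, consider the functions that neurons of order $p$ compute to every accuracy with yield $1/m$. This set is closed in $C^s_+$, and by Theorem 2(i) it has no interior. Take the union over the integers $p\ge2$ and $m\ge1$. ■

For example, the worst-case yield for positive Lipschitz functions of three variables is $\varepsilon^3$, up to logarithms.

## V. Network model

Let a *network* be a finite family of passive neurons of order $d$ with outputs $P_i$. For each pulse one neuron is selected, with probability $\rho_i$ independent of the input. The output is $\sum\rho_iP_i$, and accuracy and yield are defined as before. The bounds on energy and bandwidth per pulse are the same as for a single neuron.

***Theorem 3***: Let $d\ge3$, $s>d/2$ and $f\in C^s_+$. Then networks compute $f$ to every accuracy with a yield independent of the accuracy.

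***Proof***: Expand $f=\sum f_m$ as in (3). By Parseval's identity and the Cauchy–Schwarz inequality, the coefficients of $f_m$ have $\ell^1$ norm at most $C\|f\|_{C^s}2^{m(d/2-s)}$. These norms are summable, which is Bernstein's argument [7]. Separating a sufficiently distant tail, we can write

$$f(\mathbf x)=h(\mathbf x)+\sum_{l\ge1}\lambda_l\big(1+\cos(\boldsymbol\nu_l\cdot\mathbf x+\varphi_l)\big),\qquad\lambda_l\ge0,\quad\sum\lambda_l\le\tfrac14\min f .$$

Here $h$ is a trigonometric polynomial, and $h\ge\frac12\min f$ on the cube. By Theorem 1, $h$ is computed to every accuracy with constant yield.

For any $\boldsymbol\nu$ and $\varphi$, consider on $\mathbf Z_{q_d}$ the masks

$$u_j(\tau,y)=\tfrac12\big(1+e^{2\pi i\tau/q_d}\,e^{i(\nu_jy+\varphi/d)}\big).$$

Their response is $2^{-d}(1+e^{i(\boldsymbol\nu\cdot\mathbf x+\varphi)})$. By Lemma 1, the function $1+\cos(\boldsymbol\nu\cdot\mathbf x+\varphi)$ is computed exactly, with a yield depending only on $d$.

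Attenuate all these neurons to a common yield $\eta_0$ and truncate the series. Select the neurons with probabilities proportional to $1,\lambda_1,\lambda_2,\dots$. The resulting yield is at least $\eta_0/(1+\sum\lambda_l)$. ■

Since $s_d-d/2=(d-1)(d-2)/2$, the interval $d/2<s<s_d$ is non-empty for every $d\ge3$. In this interval a network computes every function of $C^s_+$ at constant yield. By the Corollary, a single neuron of fixed order fails to do so for a generic one.

## Conclusion

The multiphoton absorption neuron is universal for any number of inputs. For $d\ge3$, the smoothness it needs in order to keep its signal on all positive targets is $((d-1)^2+1)/2$. This grows quadratically with $d$, while any smoothness above $d/2$ suffices for a network. The two expressions coincide for the two inputs considered in [1], and the gap opens with the third input.

The limit on the yield is proved for non-resonant absorption of fixed order, with one input per cell and fixed pulse energy and bandwidth. It does not cover strong fields, intermediate resonances, or cells driven by several inputs. We have not determined the exact logarithmic factors, nor whether constant yield is possible for all targets at $s=s_d$.
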